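\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\begin{document}
\title{A Short Proof of Spatial Mixing at a Fixed Vertex\\ for Colorings of Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yin proved that proper $q$-colorings of $G(n,d/n)$ exhibit, with high probability, strong spatial mixing with respect to a fixed vertex at all super-constant distances, provided that $d>1$ and $q\ge\alpha d+23$ with $\alpha>2$. We give a short, self-contained proof that covers all fixed $d>0$ and $q>2d+16$. The proof runs the recursive coupling of Goldberg, Martin and Paterson at positive temperature, where every boundary condition is feasible. The resulting bound holds on every graph and does not depend on the temperature, so it passes to proper colorings. Vertices of large degree need no separate treatment, and no blocks, cutsets or diameter estimates are used.
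\end{abstract}

\section{Introduction}
\label{sec:introduction}

A map from the vertices of a graph to $[q]=\{1,\ldots,q\}$ is a proper $q$-coloring if it leaves no edge monochromatic. The uniform distribution on proper colorings is the zero-temperature limit of the antiferromagnetic Potts model. It has \emph{strong spatial mixing} if a change to the boundary condition affects the marginal at a vertex by an amount exponentially small in the distance to the change, however close the rest of the boundary may be. This property is closely tied to sampling and approximate counting, and it is usually proved under a bound on the maximum degree~\cite{GMP,GKM}.

The random graph $G(n,d/n)$ has bounded average degree but unbounded maximum degree. As Yin~\cite{Yin} pointed out, it typically contains long paths whose neighbors can be colored so that only two colors remain for the path. Correlations along such a path do not decay. Yin showed that strong spatial mixing nevertheless holds with respect to a vertex chosen before the graph is drawn. The purpose of this paper is to give a simpler proof of that theorem.

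\begin{assumption}\label{assumption}
The parameters and the graph are as follows:
\begin{itemize}
\item the real $d>0$ and the integer $q>2d+16$ are fixed, so that $\rho=\frac{d}{q-d-16}$ lies in $(0,1)$;
\item $v$ is a fixed element of a set $V$ of $n\ge d$ vertices, and $G=(V,E)$ is drawn from $G(n,d/n)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{theorem-main}
Suppose that Assumption~\ref{assumption} holds, and let $t(n)\to\infty$ arbitrarily slowly. With high probability, $G$ is $q$-colorable and a uniformly random proper $q$-coloring $c$ of $G$ has the following property. For all $\Lambda\subseteq V\setminus\{v\}$, all feasible $\sigma,\tau\in[q]^\Lambda$ whose set of disagreement $\Delta$ satisfies $\dist(v,\Delta)\ge t(n)$, and all $x\in[q]$,
\[
\bigl|\Pr[c(v)=x\mid\sigma]-\Pr[c(v)=x\mid\tau]\bigr|\le\rho^{\dist(v,\Delta)/2}.
\]
\end{theorem}

The main theorem of~\cite{Yin} asserts a bound $C_1\exp(-C_2\,\dist(v,\Delta))$ when $d>1$, $q\ge\alpha d+\beta$ with $\alpha>2$ and $\beta\ge23$, and $\Lambda$ is the vertex boundary of a region containing $v$. It follows from Theorem~\ref{theorem-main} with $C_1=1$ and $C_2=\frac12\ln(1/\rho)$.

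The natural way to compare two boundary conditions is to turn one into the other an edge at a time. When degrees are large, the intermediate conditions may be infeasible. For example, a vertex whose neighbors are colored $1,1,3,\ldots,q$ has an available color, and so does one whose neighbors are colored $2,2,3,\ldots,q$, but halfway between these two there is none. The proof in~\cite{Yin} keeps all instances feasible by a recursion on \emph{permissive blocks}, which enclose the vertices of large degree. It measures discrepancy by logarithms of ratios, which can be infinite, so it must also find a \emph{permissive cutset} in the random graph at which to stop the recursion.

We remove both constructions by giving each monochromatic edge a weight $\lambda>0$. Every boundary condition is then feasible, and an induction that deletes one vertex at a time bounds the total variation distance by a sum over self-avoiding walks. A vertex $u$ on a walk contributes the factor $1/\max\{1,q-\deg(u)\}$. For large degrees, this says only that a probability is at most~$1$. Since the bound does not involve $\lambda$, we may let $\lambda\to0$.

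It remains to take the expectation of the sum over the random graph. An edge affects the degrees of only two vertices, so the Cauchy--Schwarz inequality handles the dependence between the factors. This works for walks of every length, and so no bound on the diameter is needed.

\paragraph{Related work}
The induction on edge boundary conditions is the recursive coupling of Goldberg, Martin and Paterson~\cite{GMP}. Goldberg, Jalsenius, Martin and Paterson~\cite{GJMP} applied it to the Potts model on $\mathbb{Z}^2$ at positive temperature. Feng, Guo, Yin and Zhang~\cite{FGYZ} expanded it into a sum over self-avoiding walks, for list colorings with suitably bounded marginals. From~\cite{Yin} we take the principle that a vertex of large degree should cost a factor~$1$, the first moment over weighted walks, and the use of a polynomial to bound the weight. The form of the Cauchy--Schwarz inequality that we need is a special case of Finner's inequality~\cite{Finner}. Our contribution is the observation that these tools, combined with the limit $\lambda\to0$, make the block analysis unnecessary.

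Permissive blocks are also used in later work. Yin and Zhang~\cite{YZ} use them for spatial mixing and sampling when $q>3d+4$, and Li and Yang~\cite{LYcount} for deterministic approximate counting when $q\ge(2+\varepsilon)d$, in both cases for large $d$. With other methods, Li and Yang~\cite{LYmix} prove an $O(\log n)$ bound on coupling independence and rapid mixing of the Glauber dynamics for $q\ge(1+\varepsilon)d$ and large $d$. We do not try to lower the leading constant~$2$.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Graphs and self-avoiding walks.}
Graphs are finite and simple. The degree $\deg(u)$ and the distance $\dist$ always refer to the whole graph $G=(V,E)$. If no vertex of $\Delta$ can be reached from $v$, then $\dist(v,\Delta)=\infty$, and we set $\rho^\infty=0$. The \emph{edge boundary} $\delta R$ of $R\subseteq V$ consists of the edges with exactly one endpoint in $R$. A \emph{self-avoiding walk} of length $k$ is a sequence $(v_0,\ldots,v_k)$ of distinct vertices in which consecutive vertices are adjacent.

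\paragraph{Gibbs measure of colorings.}
A coloring $\sigma\in[q]^\Lambda$ of $\Lambda\subseteq V$ is \emph{feasible} if it extends to a proper $q$-coloring of $G$. In that case $\mu_v^\sigma$ denotes the law of the color of $v$ in a uniformly random such extension. The total variation distance between distributions $p,p'$ on $[q]$ is
\[
\tv{p-p'}=\frac12\sum_x|p(x)-p'(x)|=\sum_x\max\{0,p(x)-p'(x)\}.
\]
It is at least $|p(x)-p'(x)|$ for every $x$, and it equals $\Pr[X\ne X']$ for a suitable coupling $(X,X')$ of $p$ and $p'$.

\paragraph{Potts model with edge boundary conditions.}
Let $0<\lambda<1$. A \emph{boundary condition} for $R\subseteq V$ is any map $\eta:\delta R\to[q]$. Given $c\in[q]^R$, an edge inside $R$ is a \emph{conflict} if its endpoints have the same color. An edge $e\in\delta R$ with endpoint $u\in R$ is a conflict if $c(u)=\eta(e)$. Writing $H_\eta(c)$ for the number of conflicts, we define
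\[
\nu_R^\eta(c)=\frac{\lambda^{H_\eta(c)}}{Z_R^\eta},
\qquad\text{where}\quad
Z_R^\eta=\sum_{c\in[q]^R}\lambda^{H_\eta(c)}.
\]
Since $\lambda>0$, this is a probability distribution for every $\eta$. Its marginal at $u\in R$ is denoted by $\nu_{R,u}^\eta$.

\paragraph{Random graph model.}
In $G(n,d/n)$, the pairs of vertices become edges independently, each with probability $d/n$. \emph{With high probability} means with probability tending to $1$ as $n\to\infty$. A binomial variable $X\sim B(N,p)$ has variance at most $\E[X]$, and for $z\ge1$ it satisfies
\begin{equation}\label{eq:mgf}
\E[z^X]=(1+(z-1)p)^N\le\exp\bigl((z-1)\E[X]\bigr).
\end{equation}

\section{Correlation decay on arbitrary graphs}
\label{sec:decay}

In this section $G=(V,E)$ is any graph, $v\in V$ is any vertex, and $q$ is any positive integer.

\begin{definition}\label{definition-weight}
Let $f_q(x)=1/\max\{1,q-x\}$. The \emph{weight} of a self-avoiding walk $(v_0,\ldots,v_k)$ is
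\[
\prod_{i=0}^{k-1}f_q(\deg(v_i)).
\]
Let $W_k$ be the total weight of the self-avoiding walks of length $k$ from $v$. For $R\ni v$ and $e\in\delta R$, let $W(R,e)$ be the total weight of the self-avoiding walks from $v$ that stay in $R$ until their last step, and take that step along $e$.
\end{definition}

The goal of the section is the following bound, which places no restriction on the degrees.

\begin{theorem}\label{theorem-walks}
Let $\Lambda\subseteq V\setminus\{v\}$, and let $\sigma,\tau\in[q]^\Lambda$ be feasible colorings with set of disagreement $\Delta$. Then
\[
\tv{\mu_v^\sigma-\mu_v^\tau}\le\sum_{k\ge\dist(v,\Delta)}W_k.
\]
\end{theorem}

We deduce it from its counterpart at positive temperature.

\begin{lemma}\label{lemma-potts}
Let $0<\lambda<1$ and $v\in R\subseteq V$. Any two boundary conditions $\eta,\xi$ for $R$ satisfy
\[
\tv{\nu_{R,v}^\eta-\nu_{R,v}^\xi}\le\sum_{e\in\delta R:\ \eta(e)\ne\xi(e)}W(R,e).
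\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem-walks} from Lemma~\ref{lemma-potts}]
Take $R=V\setminus\Lambda$. For each $e\in\delta R$ with endpoint $w\in\Lambda$, set $\eta(e)=\sigma(w)$ and $\xi(e)=\tau(w)$. Every walk counted on the right side of Lemma~\ref{lemma-potts} ends in $\Delta$, and it is counted only once because it has only one last edge. The right side is therefore at most $\sum_{k\ge\dist(v,\Delta)}W_k$, whatever the value of $\lambda$.

As $\sigma$ is feasible, the colorings $c\in[q]^R$ with $H_\eta(c)=0$ are exactly those that complete $\sigma$ to a proper coloring of $G$, and at least one exists. Hence $\nu_{R,v}^\eta\to\mu_v^\sigma$ as $\lambda\to0$. Likewise $\nu_{R,v}^\xi\to\mu_v^\tau$, and the theorem follows.
\end{proof}

\subsection{The recursive coupling}

We first bound the effect of a single boundary edge on its own endpoint.

\begin{lemma}\label{lemma-edge}
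Let $0<\lambda<1$, and let $\eta,\xi$ be boundary conditions for $R$ that differ only at an edge $e$ with endpoint $u\in R$. Then $\tv{\nu_{R,u}^\eta-\nu_{R,u}^\xi}\le f_q(\deg(u))$.
\end{lemma}

\begin{proof}
If $\deg(u)\ge q$, the bound is $1$ and there is nothing to prove. Let $\deg(u)<q$. By symmetry we may assume $Z_R^\eta\ge Z_R^\xi$. Put $b=\xi(e)$. If $c(u)\ne b$, then $e$ is not a conflict under $\xi$, so $H_\eta(c)\ge H_\xi(c)$ and $\nu_R^\eta(c)\le\nu_R^\xi(c)$. Thus $\nu_{R,u}^\eta(x)\le\nu_{R,u}^\xi(x)$ for all $x\ne b$, which gives
\[
\tv{\nu_{R,u}^\eta-\nu_{R,u}^\xi}\le\nu_{R,u}^\eta(b).
\]
Now condition $\nu_R^\eta$ on the colors of $R\setminus\{u\}$. The probability that $u$ takes color $x$ is proportional to $\lambda^{j(x)}\le1$, where $j(x)$ is the number of conflicts that this color creates at $u$. Each edge at $u$ is a conflict for just one color, so at least $q-\deg(u)$ colors have $j(x)=0$. The conditional probability of $b$ is therefore at most $1/(q-\deg(u))$. Averaging gives the same bound for $\nu_{R,u}^\eta(b)$.
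\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma-potts}]
We use induction on $|R|$. We can pass from $\eta$ to $\xi$ by changing one edge at a time, so by the triangle inequality we may assume that they differ at a single edge $e$. Let $u$ be the endpoint of $e$ in $R$.

If $u=v$, then $W(R,e)=f_q(\deg(v))$ and the claim is Lemma~\ref{lemma-edge}. This includes the case $|R|=1$.

Suppose $u\ne v$. Let $R'=R\setminus\{u\}$, and let $D$ be the set of edges between $u$ and $R'$. Deleting the last step is a bijection from the walks counted by $W(R,e)$ to those counted by the $W(R',e')$ with $e'\in D$. Hence
\begin{equation}\label{eq:recursion}
W(R,e)=f_q(\deg(u))\sum_{e'\in D}W(R',e').
\end{equation}

For $x\in[q]$, let $\eta_x$ be the boundary condition for $R'$ that equals $x$ on $D$ and agrees with $\eta$ on $\delta R'\setminus D$. It also agrees with $\xi$ there, because $e\notin\delta R'$. So under both $\nu_R^\eta$ and $\nu_R^\xi$, the coloring of $R'$ given $c(u)=x$ has law $\nu_{R'}^{\eta_x}$.

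By Lemma~\ref{lemma-edge}, there is a coupling $(X,Y)$ of $\nu_{R,u}^\eta$ and $\nu_{R,u}^\xi$ with $\Pr[X\ne Y]\le f_q(\deg(u))$. The conditions $\eta_X$ and $\eta_Y$ coincide if $X=Y$, and otherwise differ only on $D$. The triangle inequality, the induction hypothesis and~\eqref{eq:recursion} now give
\[
\tv{\nu_{R,v}^\eta-\nu_{R,v}^\xi}
=\tv{\E\bigl[\nu_{R',v}^{\eta_X}-\nu_{R',v}^{\eta_Y}\bigr]}
\le\Pr[X\ne Y]\sum_{e'\in D}W(R',e')
\le W(R,e).\qedhere
\]
\end{proof}

\section{Spatial mixing at a fixed vertex of the random graph}
\label{sec:random}

To apply Theorem~\ref{theorem-walks} to $G(n,d/n)$, we show that the graph is colorable and that $\E[W_k]\le\rho^k$. Colorability is well known, and we include the standard argument for completeness.

\begin{lemma}\label{lemma-colorable}
Under Assumption~\ref{assumption}, $G$ is $q$-colorable with probability $1-O(1/n)$.
\end{lemma}

\begin{proof}
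A minimal induced subgraph that is not $q$-colorable has minimum degree at least $q$. If it has $s$ vertices, it has at least $qs/2\ge(d+2)s$ edges. Put $y=s/(2n)$. The number $N$ of edges inside a given set of $s$ vertices is binomial with mean at most $dsy$. By Markov's inequality and~\eqref{eq:mgf} with $z=1/y$,
\[
\Pr[N\ge(d+2)s]\le y^{(d+2)s}\,\ee^{(1-y)ds}=y^{2s}\bigl(y\ee^{1-y}\bigr)^{ds}\le y^{2s}.
\]
There are at most $(\ee n/s)^s$ such sets, so the probability of failure is at most
\[
\sum_{s=1}^n\Bigl(\frac{\ee s}{4n}\Bigr)^s\le\frac1n\sum_{s\ge1}s\Bigl(\frac{\ee}{4}\Bigr)^s=O(1/n).\qedhere
\]
\end{proof}

Next we estimate the factor contributed by one vertex of a walk.

\begin{lemma}\label{lemma-moment}
Let $0<d\le n$, $q>2d+16$ and $X\sim B(n,d/n)$. Then $\E[f_q(X+2)^2]\le(q-d-16)^{-2}$.
\end{lemma}

\begin{proof}
Put $m=q-d-2$ and $Y=(X-d)/m$, so that $d<m-14$ and $q-(X+2)=m(1-Y)$. We claim that
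\begin{equation}\label{eq:majorant}
f_q(X+2)^2\le\frac{1+2Y+24Y^2}{m^2}+2^{m(Y-3/4)}.
\end{equation}
If $Y>3/4$, the first term on the right is positive and the second exceeds $1$. If $Y\le3/4$, the left side is at most $m^{-2}(1-Y)^{-2}$, and the claim follows from
\[
(1-Y)^2(1+2Y+24Y^2)=1+Y^2(3-4Y)(7-6Y)\ge1.
\]

By~\eqref{eq:mgf} we have $\E[2^{mY}]\le(\ee/2)^d\le(\ee/2)^{m-14}$. Therefore
\[
\E\bigl[2^{m(Y-3/4)}\bigr]\le\Bigl(\frac2\ee\Bigr)^{14}\Bigl(\frac{\ee}{2^{7/4}}\Bigr)^m\le\frac{\ee^{-m/5}}{70}\le\frac3{m^3},
\]
where we used $(\ee/2)^{14}>70$, $\frac74\ln2>\frac65$ and $m^3\ee^{-m/5}\le(15/\ee)^3<210$. Since $\E[Y]=0$ and $\E[Y^2]\le d/m^2\le1/m$, taking expectations in~\eqref{eq:majorant} yields
\[
\E[f_q(X+2)^2]\le\frac1{m^2}\Bigl(1+\frac{27}m\Bigr)\le\frac1{m^2}\Bigl(1+\frac{14}m\Bigr)^2\le\frac1{(m-14)^2}.\qedhere
\]
\end{proof}

The factors along a walk are dependent, because two of its vertices may be joined by a chord. The following case of Finner's inequality~\cite{Finner} deals with this.

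\begin{lemma}\label{lemma-finner}
Let $F_1,\ldots,F_k$ be nonnegative functions of independent Bernoulli variables $I_1,\ldots,I_N$. If each variable affects at most two of the functions, then $\E\bigl[\prod_iF_i\bigr]\le\prod_i\E[F_i^2]^{1/2}$.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Let $\E_N$ denote the average over $I_N$ alone, and put $\widetilde F_i=\E_N[F_i^2]^{1/2}$. If $I_N$ does not affect $F_i$, then $\widetilde F_i=F_i$. The Cauchy--Schwarz inequality, applied to the at most two other functions, gives $\E_N[\prod_iF_i]\le\prod_i\widetilde F_i$. The $\widetilde F_i$ satisfy the hypothesis with $N-1$ variables, and $\E[\widetilde F_i^2]=\E[F_i^2]$. This completes the induction.
\end{proof}

\begin{lemma}\label{lemma-expectation}
Under Assumption~\ref{assumption}, $\E[W_k]\le\rho^k$ for every $k\ge1$.
\end{lemma}

\begin{proof}
There are at most $n^k$ sequences $P=(v_0,\ldots,v_k)$ of distinct vertices with $v_0=v$, and each is a walk in $G$ with probability $(d/n)^k$. Fix $P$ and condition on this event. The indicators of all other possible edges remain independent, and each affects at most two of the degrees $\deg(v_i)$. Each degree is stochastically dominated by $X+2$ with $X\sim B(n,d/n)$, and $f_q$ is nondecreasing. By Lemmas~\ref{lemma-finner} and~\ref{lemma-moment}, the conditional expectation of the weight of $P$ is at most
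\[
\E[f_q(X+2)^2]^{k/2}\le(q-d-16)^{-k}.
\]
Summing over $P$ gives $\E[W_k]\le d^k(q-d-16)^{-k}=\rho^k$.
\end{proof}

One application of Markov's inequality now finishes the proof.

\begin{proof}[Proof of Theorem~\ref{theorem-main}]
Let $S=\sum_{k\ge t(n)}\rho^{-k/2}W_k$. By Lemma~\ref{lemma-expectation},
\[
\Pr[S>1]\le\E[S]\le\frac{\rho^{t(n)/2}}{1-\sqrt\rho}=o(1).
\]
Together with Lemma~\ref{lemma-colorable}, this shows that with high probability $G$ is $q$-colorable and $S\le1$. Fix such a graph, and let $\Lambda,\sigma,\tau,x$ be any choice allowed by the theorem. With $\ell=\dist(v,\Delta)\ge t(n)$, Theorem~\ref{theorem-walks} gives
\[
|\mu_v^\sigma(x)-\mu_v^\tau(x)|\le\tv{\mu_v^\sigma-\mu_v^\tau}\le\sum_{k\ge\ell}W_k\le\rho^{\ell/2}S\le\rho^{\ell/2}.\qedhere
\]
\end{proof}

\end{document}
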